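\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage{sectsty}
\sectionfont{\centering\Large}
\subsectionfont{\large}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{obs}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ln}{\mathcal{L}_n}
\newcommand{\Bn}{\mathcal{B}_n}
\newcommand{\dtv}{d_{TV}}

\title{\large\bfseries AGGREGATE EFFICIENCY IN GAMES:\\
A PROOF BY VOLUME COMPARISON}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the aggregate efficiency theorem of \citet{mud25}.
Let the joint distribution of $n$ binary signals be drawn from the uniform
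distribution on the simplex, or from a symmetric Dirichlet distribution with a
fixed parameter. The theorem implies that, with probability tending to one, the
law of the number of successes is close in total variation to the law induced
by an independent-sampling equilibrium of some game. Our proof covers the
exceptional joint distributions by $2^{n+1}$ caps of the simplex, and moves the
cone over each cap into a smaller simplex by a diagonal map of determinant one.
It uses no Gamma or Beta variables, no moments of the prior, and no
approximation of equilibria.
\end{abstract}

{\footnotesize\noindent\textit{This means that the Bernoulli sums far from the
binomial distributions are rare.}\\
\mbox{}\hfill -- \citet[Section 1 of the arXiv version]{fs25}\par}

\section{Introduction}

Suppose a transit planner wants to predict how commuters will judge the
crowding on a morning train. Each commuter asks $n$ acquaintances whether they
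ride it, counts the positive answers, and decides accordingly. The answers are
correlated, and people tend to overlook such correlation \citep{ez19}. The
planner does not know the correlations either. What should she expect the
distribution of the count to look like? \citet{mud25} approaches this question
by drawing the joint distribution of the answers at random. His main theorem
says that, under a uniform or symmetric Dirichlet prior and for large $n$, the
count is typically distributed almost as in an equilibrium with independent
sampling.

This paper proves both parts of that theorem, for the same priors, by comparing
two volumes (Theorem~\ref{thm:main}). If the law of the count is far from the
symmetric binomial law, then the joint distribution puts too much mass on some
set of counts. The joint distributions that do so for a given set form a
\emph{cap} of the simplex. Join this cap to the origin, shrink the coordinates
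that carry the excess mass, and stretch the others so as to preserve volume.
The resulting body fits inside a slightly smaller copy of the solid simplex. In
dimension $2^n$, a slightly smaller copy has almost no volume. It remains to
observe that the symmetric binomial law is exactly an equilibrium law in a game
with linear costs. Table~\ref{tab:compare} sets this argument beside the
original one.

\begin{table}[hbt]
\centering
\caption{Ingredients of the Two Proofs}\label{tab:compare}
\small
\begin{tabular}{lll}
\toprule
Step & \citet{mud25} & This paper\\
\midrule
Reference equilibrium & Bernstein polynomial asymptotics & Solve $\theta=1-\theta$\\
Recentering the binomial & Relative entropy, Pinsker's inequality & Not needed\\
Distribution of the count's law & Gamma variables, Dirichlet aggregation & Not needed\\
Tail estimate & Beta variances, Chebyshev's inequality & One inclusion of sets\\
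\bottomrule
\end{tabular}
\end{table}

\par\noindent\textit{--- Related literature:}
The equilibrium concept is due to \citet{mud25}, who builds on \citet{or03} and
\citet{sc20}. For the uniform prior, concentration of the count's law near the
symmetric binomial goes back to \citet{che11}. His total variation bound, as
reproduced in \citet[Theorem 5.1]{fmr23}, is of order
$n^{5/2}\epsilon^{-2}2^{-n}$. \citet{fs25} show that the count's law is itself
Dirichlet distributed under this prior. The shortest earlier proof of
concentration that we know is the one for several actions and the uniform prior
in \citet[Online Appendix C]{mud25}. It represents the prior by exponential
variables, groups them into Gamma variables, identifies their ratios as Beta
variables, and applies the Cauchy--Schwarz and Markov inequalities to the Beta
variances. Our argument needs none of this distribution theory and starts from
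the density that defines the prior.

Several ideas are borrowed. Bounding a cap by enclosing its cone in a smaller
body is the classical argument for spherical caps
(\citealp[Lemma 2.2]{ball97}; \citealp{tk12}). We adapt it to the simplex,
using exponential weights as in \citet{ch52}. The union bound over sets of
outcomes is standard \citep[e.g.,][]{we03}. Exponential tail bounds for Beta
and Dirichlet laws are also known, with better constants than we need
\citep{ma17,hd23}, so what we offer is the direct proof rather than a new tail
inequality. Finally, \citet[Online Appendix B.III]{mud25} notes that linear
costs give the equilibrium $1/2$, although his main proof does not use this,
and our deduction of part 2 of the theorem is the triangle inequality argument
of his Lemma 4. No result from these papers is assumed below.

\par\noindent\textit{--- Organization:}
Sections~\ref{sec:frame} and~\ref{sec:eq} recall the model and its equilibria.
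Section~\ref{sec:main} states the theorem and the two lemmas behind it, and
Section~\ref{sec:ext} records two extensions. Appendix A contains all proofs.

\section{Framework}\label{sec:frame}

\subsection{Setup and Preliminaries}

A continuum of agents, of total mass one, choose between actions $A$ and $B$.
If the share choosing $A$ is $\theta$, an agent of type $\xi$ receives
$\xi+\gamma c(\theta)$ from $A$ and $0$ from $B$. Here $\gamma\in\{-1,1\}$, the
function $c:[0,1]\to[0,1]$ is continuous, and types follow an absolutely
continuous distribution $\upsilon$ on $[-1,1]$.

Write $\Delta(\Omega)$ for the simplex of probability vectors on a finite set
$\Omega$, and put $\Delta_n:=\Delta(\{0,1\}^n)$. For $p\in\Delta_n$, let
$\Ln(p)$ be the law of the count $|x|:=x_1+\dots+x_n$ when $x\sim p$. Let
$\Bn(\theta)$ be the binomial law with $n$ trials and success probability
$\theta$. The total variation distance between two laws on a finite set is
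\begin{equation}\label{eq:tv}
\dtv(P,Q):=\frac12\sum_k|P(k)-Q(k)|=\max_I\big(P(I)-Q(I)\big),
\end{equation}
where the maximum over subsets is attained at $I=\{k:P(k)>Q(k)\}$.

\subsection{Sampling and Statistical Inference}

Agents do not observe $\theta$. Each sees a vector $x\in\{0,1\}^n$ drawn from a
joint distribution $p(\cdot|\theta)$ whose marginals are Bernoulli$(\theta)$.
She holds a subjective model $q$ of this distribution, which may be wrong. Her
\emph{inference procedure} turns the sample mean $z=|x|/n$ into a distribution
$F^q_{n,z}$ over values of $\theta$. The procedure is \emph{monotone} if a
larger $z$ gives a strictly larger estimate in the sense of first-order
stochastic dominance. One monotone procedure is maximum likelihood under
independence (MLE), which puts all mass on $z$. Among the agents who see $z$,
the share who choose $A$ is
\[
\sigma(z):=\upsilon\Big(\Big\{\xi:\ \xi+\gamma\int c\,dF^q_{n,z}\ge0\Big\}\Big).
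\]
A \emph{game} is a specification of $\gamma$, $c$, $\upsilon$, $p$, $q$ and
$F^q$.

\section{Equilibrium Concept}\label{sec:eq}

In equilibrium, the share that generates the signals equals the share that
chooses $A$ after seeing them.

\begin{definition}[CoSESI and SESI]
A \emph{correlated sampling equilibrium with statistical inference} (CoSESI) is
a solution $\theta\in[0,1]$ of
\begin{equation}\label{eq:fix}
\theta=\sum_{k=0}^n\Ln\big(p(\cdot|\theta)\big)(k)\,\sigma(k/n).
\end{equation}
It \emph{induces} the law $\Ln(p(\cdot|\theta))$. It is a \emph{SESI} if the
signals are independent, agents believe this, and their inference procedure is
monotone. A SESI $\theta$ therefore induces $\Bn(\theta)$.
\end{definition}

We need only one fact about equilibria.

\begin{obs}\label{obs:half}
In the game with $\gamma=-1$, $c(\theta)=\theta$, types uniform on $[0,1]$,
independent signals and MLE, $\theta=1/2$ is a SESI for every $n\ge1$.
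\end{obs}

\section{Aggregate Efficiency}\label{sec:main}

For $\kappa>0$, the \emph{symmetric Dirichlet distribution} on $\Delta(\Omega)$
has density proportional to $\prod_{x\in\Omega}p(x)^{\kappa-1}$ with respect to
Lebesgue measure on the simplex. On $\Delta_n$ we denote it by
$\nu_{\kappa,n}$. The case $\kappa=1$ is the uniform distribution.

\begin{definition}[Genericity]
A sequence of laws $\Ln^*$ on $\{0,\dots,n\}$ is \emph{$\nu_{\kappa,n}$-generic}
if, for each $\epsilon>0$, the set
$\{p\in\Delta_n:\dtv(\Ln(p),\Ln^*)\le\epsilon\}$ has $\nu_{\kappa,n}$-measure
tending to $1$.
\end{definition}

Let $\mathcal C_n$ be the set of laws induced by a CoSESI of some game, and
$\mathcal S_n$ the set of laws induced by a SESI of some game. Let
$\mathcal S_n^\epsilon$ consist of the laws within total variation distance
$\epsilon$ of some member of $\mathcal S_n$.

\subsection{Main Result}

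The following statement is Theorem 1 of \citet{mud25} when $\kappa=1$, and his
Theorem 2 in general.

\begin{theorem}[Aggregate Efficiency]\label{thm:main}
Fix $\kappa>0$.
\begin{enumerate}
\item For each $\epsilon>0$,
$\nu_{\kappa,n}\big(\{p\in\Delta_n:\Ln(p)\in
\mathcal C_n\setminus\mathcal S_n^\epsilon\}\big)\to0$ as
$n\to\infty$.\footnote{We enclose this set in a closed set of small measure, so
the statement holds for outer measure and no question of measurability arises.}
\item If $\Ln^*\in\mathcal C_n$ is $\nu_{\kappa,n}$-generic, then there are
SESIs $\theta_n$ with $\dtv(\Ln^*,\Bn(\theta_n))\to0$. One may take
$\theta_n=1/2$ for all $n$.
\end{enumerate}
\end{theorem}

\subsubsection{Discussion}

As in the original, $\mathcal S_n$ pools equilibria across games. The
approximating SESI need not belong to the game being played, and the value
$1/2$ reflects the symmetry of the prior. The proof uses no property of
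$\mathcal C_n$.

\subsubsection{Proof Sketch of Theorem \ref{thm:main}}

The work is done by a bound on caps of the simplex.

\begin{lemma}[Caps]\label{lem:cap}
Let $\Omega$ have $N\ge2$ elements, and let $\nu$ be the symmetric Dirichlet
distribution on $\Delta(\Omega)$ with parameter $\kappa>0$. If
$g:\Omega\to[-1,1]$ satisfies $\sum_xg(x)=0$, then for every $t\in(0,1)$,
\[
\nu\Big(\Big\{p:\sum_xg(x)p(x)\ge2t\Big\}\Big)\le(1-t^2)^{\kappa N}.
\]
\end{lemma}

The idea is to multiply coordinate $x$ by $e^{-tg(x)}$. This preserves volume
because $g$ sums to zero, and it lowers the coordinate sum of every point of
the cap from $1$ to at most $1-t^2$. Using one cap for each set of counts gives
the next lemma.

\begin{lemma}[Genericity]\label{lem:gen}
For all $n\ge1$, $\kappa>0$ and $\epsilon\in(0,1]$, the set
\[
E_n(\epsilon):=\big\{p\in\Delta_n:\dtv\big(\Ln(p),\Bn(1/2)\big)\ge\epsilon\big\}
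\]
satisfies
$\nu_{\kappa,n}(E_n(\epsilon))\le2^{n+1}(1-\epsilon^2/4)^{\kappa2^n}$.
\end{lemma}

Since $\Bn(1/2)\in\mathcal S_n$ by Observation~\ref{obs:half}, both parts of
the theorem follow at once.

\begin{remark}[Rate]
For fixed $\kappa$ and $\epsilon$, the bound in Lemma~\ref{lem:gen} decays
doubly exponentially in $n$. For $\kappa=1$, the variance argument in
\citet[Online Appendix C]{mud25} gives $(n+1)/(4\epsilon^22^n)$. At $n=20$ and
$\epsilon=0.01$ this is about $0.05$, while our bound is below $10^{-5}$. For
smaller $n$ the variance bound can be the better one.
\end{remark}

\section{Extensions and Concluding Remarks}\label{sec:ext}

\subsection{Robustness to the Center}

The original proof also allows binomial laws whose parameter approaches $1/2$.
The theorem does not need them, but they are easy to recover.

\begin{corollary}\label{cor:center}
Fix $\kappa>0$ and $\epsilon\in(0,1]$, and let $\theta_n\in[0,1]$ satisfy
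$\sqrt n\,|\theta_n-1/2|\to0$. For all large $n$,
\[
\nu_{\kappa,n}\big(\{p:\dtv(\Ln(p),\Bn(\theta_n))\ge\epsilon\}\big)
\le2^{n+1}(1-\epsilon^2/16)^{\kappa2^n}.
\]
\end{corollary}

The right side is $o(2^{-n})$, and $\max_k|P(k)-Q(k)|\le\dtv(P,Q)$. Hence
Corollary~\ref{cor:center} implies the inequalities in Lemmas 1 and 2 of
\citet{mud25}, which are stated for large $n$.

\subsection{More Than Two Actions}

With $K\ge2$ actions, a sample is a point of $\{1,\dots,K\}^n$ and agents count
how often each action appears. Let $\Ln^K(p)$ be the law of this vector of
counts. Let $M_{n,K}$ be the multinomial law with $n$ trials and equal
probabilities.

\begin{corollary}\label{cor:multi}
Let $\nu$ be the symmetric Dirichlet distribution on
$\Delta(\{1,\dots,K\}^n)$ with parameter $\kappa>0$. For $n\ge1$ and
$\epsilon\in(0,1]$,
\[
\nu\big(\{p:\dtv(\Ln^K(p),M_{n,K})\ge\epsilon\}\big)
\le2^{\binom{n+K-1}{K-1}}(1-\epsilon^2/4)^{\kappa K^n}.
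\]
For fixed $K$, $\kappa$ and $\epsilon$, the bound tends to $0$ as $n\to\infty$.
\end{corollary}

\subsection{Conclusion}

Under symmetric Dirichlet priors, aggregate efficiency comes from a mismatch of
dimensions. A joint distribution has $2^n$ coordinates, but agents distinguish
only $n+1$ counts. The first number makes each cap very small, and the second
keeps the caps too few to matter.

\section*{Appendix A: Proofs for the Main Text}

\subsection*{Proof of Observation \ref{obs:half}}

\begin{proof}
In this game $\sigma(z)=1-z$, and the sample mean has expectation $\theta$. So
eq.~\eqref{eq:fix} reads $\theta=1-\theta$.
\end{proof}

\subsection*{Proof of Lemmas \ref{lem:cap}--\ref{lem:gen}}

\begin{proof}[Proof of Lemma \ref{lem:cap}]
Let $\mu$ be the measure on $\R_+^\Omega$ with density
$\prod_xy(x)^{\kappa-1}$. When $\kappa=1$, this is ordinary volume. For a
closed set $E\subseteq\Delta:=\Delta(\Omega)$, let
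$\widehat E:=\{rp:p\in E,\ 0\le r\le1\}$ be the cone over $E$. Thus
$\widehat\Delta=\{y\ge0:\sum_xy(x)\le1\}$.

\medskip\noindent\textit{Step 1: Probabilities are volumes of cones.}
The slice of $\widehat E$ on which the coordinates sum to $r$ is $rE$. Passing
from $E$ to $rE$ multiplies area by $r^{N-1}$ and the density by
$r^{(\kappa-1)N}$. Integrating over $r\in(0,1]$ shows that $\mu(\widehat E)$ is
$\nu(E)$ times a finite positive constant independent of $E$. Hence
$\nu(E)=\mu(\widehat E)/\mu(\widehat\Delta)$.

\medskip\noindent\textit{Step 2: The cone over the cap fits in a smaller simplex.}
Let $E$ be the cap in the statement, and define the diagonal map $T$ by
$(Ty)(x):=e^{-tg(x)}y(x)$. Its diagonal entries have product $1$, so $T$
preserves both volume and the density of $\mu$. For $|s|\le1$ we have
$e^s\le1+s+s^2$, because $\sum_{j\ge2}1/j!<1$. Therefore every $p\in E$
satisfies
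\[
\sum_x(Tp)(x)\le\sum_x\big(1-tg(x)+t^2\big)p(x)\le1-2t^2+t^2=1-t^2.
\]
By linearity, $T\widehat E\subseteq(1-t^2)\widehat\Delta$. Dilation by $r$
multiplies $\mu$ by $r^{\kappa N}$, so
\[
\nu(E)=\frac{\mu(T\widehat E)}{\mu(\widehat\Delta)}
\le\frac{\mu\big((1-t^2)\widehat\Delta\big)}{\mu(\widehat\Delta)}
=(1-t^2)^{\kappa N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gen}]
For $I\subseteq\{0,\dots,n\}$, define $g_I:\{0,1\}^n\to[-1,1]$ by
\[
g_I(x):=\mathbf 1\{|x|\in I\}-\Bn(1/2)(I).
\]
This function sums to zero, since $\Bn(1/2)(I)$ is the fraction of vectors $x$
with $|x|\in I$. Moreover $\sum_xg_I(x)p(x)=\Ln(p)(I)-\Bn(1/2)(I)$. By
eq.~\eqref{eq:tv}, $E_n(\epsilon)$ is the union of the $2^{n+1}$ caps
$\{p:\sum_xg_I(x)p(x)\ge\epsilon\}$. Apply Lemma~\ref{lem:cap} to each of them,
with $N=2^n$ and $t=\epsilon/2$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}

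\begin{proof}
It suffices to consider $\epsilon\in(0,1]$. By Lemma~\ref{lem:gen},
$\nu_{\kappa,n}(E_n(\epsilon))\le2^{n+1}e^{-\kappa2^n\epsilon^2/4}\to0$.

\medskip\noindent\textit{(1)}
By Observation~\ref{obs:half}, $\Bn(1/2)\in\mathcal S_n$. So every $p$ with
$\Ln(p)\notin\mathcal S_n^\epsilon$ lies in $E_n(\epsilon)$.

\medskip\noindent\textit{(2)}
The set $\{p:\dtv(\Ln(p),\Ln^*)\le\epsilon\}$ has measure tending to $1$, so
for all large $n$ it contains a point outside $E_n(\epsilon)$. The triangle
inequality then gives $\dtv(\Ln^*,\Bn(1/2))\le2\epsilon$. Here $\epsilon$ is
arbitrary, and $1/2$ is a SESI.
\end{proof}

\subsection*{Proof of Corollaries \ref{cor:center}--\ref{cor:multi}}

\begin{proof}[Proof of Corollary \ref{cor:center}]
By the Cauchy--Schwarz inequality and the binomial theorem,
\[
4\,\dtv\big(\Bn(\theta_n),\Bn(1/2)\big)^2
\le\sum_{k=0}^n\frac{\Bn(\theta_n)(k)^2}{\Bn(1/2)(k)}-1
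=\big(1+4(\theta_n-1/2)^2\big)^n-1\to0.
\]
For large $n$, the set in the statement is therefore contained in
$E_n(\epsilon/2)$, and Lemma~\ref{lem:gen} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:multi}]
Repeat the proof of Lemma~\ref{lem:gen} with $N=K^n$, with $|x|$ replaced by
the vector of counts, and with $\Bn(1/2)$ replaced by $M_{n,K}$. There are
$\binom{n+K-1}{K-1}$ count vectors, and there is one cap for each set of them.
For fixed $K$, the number of count vectors is a polynomial in $n$, so the bound
tends to $0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ball(1997)]{ball97}
Ball, K. (1997). An elementary introduction to modern convex geometry. In
\emph{Flavors of Geometry}, MSRI Publications 31, 1--58. Cambridge University
Press.

\bibitem[Chernoff(1952)]{ch52}
Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a
hypothesis based on the sum of observations. \emph{Annals of Mathematical
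Statistics}, 23(4):493--507.

\bibitem[Chevallier(2011)]{che11}
Chevallier, N. (2011). Law of the sum of Bernoulli random variables.
\emph{Theory of Probability and Its Applications}, 55(1):27--41.

\bibitem[Enke and Zimmermann(2019)]{ez19}
Enke, B. and Zimmermann, F. (2019). Correlation neglect in belief formation.
\emph{Review of Economic Studies}, 86(1):313--332.

\bibitem[Fontana and Semeraro(2025)]{fs25}
Fontana, R. and Semeraro, P. (2025). The Bernoulli structure of discrete
distributions. \emph{Electronic Communications in Probability}, 30, article 93.
arXiv:2410.13920.

\bibitem[Fraiman et~al.(2023)]{fmr23}
Fraiman, R., Moreno, L., and Ransford, T. (2023). A quantitative Heppes theorem
and multivariate Bernoulli distributions. \emph{Journal of the Royal
Statistical Society, Series B}, 85(2). Theorem number as in arXiv:2201.07628.

\bibitem[Henzi and D\"umbgen(2023)]{hd23}
Henzi, A. and D\"umbgen, L. (2023). Some new inequalities for beta
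distributions. \emph{Statistics and Probability Letters}, 195.
arXiv:2202.06718.

\bibitem[Marchal and Arbel(2017)]{ma17}
Marchal, O. and Arbel, J. (2017). On the sub-Gaussianity of the Beta and
Dirichlet distributions. \emph{Electronic Communications in Probability}, 22.
arXiv:1705.00048.

\bibitem[Mudekereza(2025)]{mud25}
Mudekereza, F. (2025). Aggregate efficiency in games. arXiv:2501.13019.

\bibitem[Osborne and Rubinstein(2003)]{or03}
Osborne, M.~J. and Rubinstein, A. (2003). Sampling equilibrium, with an
application to strategic voting. \emph{Games and Economic Behavior},
45(2):434--441.

\bibitem[Salant and Cherry(2020)]{sc20}
Salant, Y. and Cherry, J. (2020). Statistical inference in games.
\emph{Econometrica}, 88(4):1725--1752.

\bibitem[Tkocz(2012)]{tk12}
Tkocz, T. (2012). An upper bound for spherical caps. \emph{American
Mathematical Monthly}, 119(7):606--607.

\bibitem[Weissman et~al.(2003)]{we03}
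Weissman, T., Ordentlich, E., Seroussi, G., Verd\'u, S., and Weinberger, M.~J.
(2003). Inequalities for the $L_1$ deviation of the empirical distribution.
Technical Report HPL-2003-97, Hewlett-Packard Laboratories.

\end{thebibliography}

\end{document}
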